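\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\fifo}{\mathsf{FIFO}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}\hskip 0.6em}

\title{Tight Competitive Ratios for Caching with Delayed Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In caching with delayed hits, a cache holds $k$ of $n$ items, and a fetch takes $Z$ timesteps, during which requests keep arriving. Manohar and Williams proved that deterministic online algorithms have competitive ratio at least $1+k(Z+1)/2$. In their model, every request that is not a hit is forwarded to the backing store. An upper bound of $8kZ$ was later proved for the variant that coalesces concurrent fetches of an item. We prove three results.

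\emph{(1) A stronger lower bound.} In the model of Manohar and Williams with $n\ge k+4$, the optimal deterministic ratio is $\Omega(kZ+Z^2)$, and this is tight.

\emph{(2) Exact ratios.} For $n>k$, the optimal deterministic ratio is exactly $1+k(Z+1)/2$ in their model when $k\ge16Z$, and in the coalescing variant when $k\ge2$. FIFO attains it.

\emph{(3) Randomized algorithms.} In their model with $n\ge k+4$, the optimal ratio against an oblivious adversary is $\Theta(Z\log(k+1)+Z^2/k)$.
\end{abstract}

\section{Introduction}

A cache hides the latency of a slow backing store by keeping $k$ of its $n$ items close at hand. Classical caching theory treats a fetch as complete before the next request arrives. In a high-throughput system, a fetch may instead last for $Z\gg1$ requests. A request for an item that is already on its way then waits only for the remainder of the fetch. Such requests are called \emph{delayed hits}, and Atre, Sherry, Wang and Berger \cite{ASWB20} showed that they matter in practice.

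Delayed hits have been formalized in two ways. In the model of Manohar and Williams \cite{MW20}, every request that is not a hit starts its own fetch. We call this the \emph{forwarding model}. In the model of Gurushankar, Singer and Subercaseaux \cite{GSS25}, a delayed hit only joins the fetch in progress. We call this the \emph{coalescing model}. For example, take $Z=100$ and an item that is never cached and is requested at times $1,100,199,298$. With forwarding, the latencies are $100,1,1,1$. With coalescing, they are $100,1,100,1$.

The main theorem of \cite{MW20} is an $\Omega(kZ)$ lower bound on the competitive ratio of deterministic algorithms. Its proof applies to both models and gives the value
\[
\rho:=1+\frac{k(Z+1)}2 .
\]
In the coalescing model, \cite{GSS25} proved that LRU is $8kZ$-competitive. This leaves a gap of a factor approaching $16$ in that model. It also leaves open whether $kZ$ is the right order in the model for which the lower bound was stated.

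\subsection{Our results}

\parhead{A stronger lower bound.} Our first result is that $kZ$ is not the right order in the forwarding model. Even for $k=1$, the ratio is quadratic in the delay.

\begin{theorem}\label{thm:lower}
In the forwarding model with $n\ge k+4$, every deterministic online algorithm has competitive ratio at least
\[
\max\Big\{\rho,\ \frac{Z(Z-5)}8\Big\}=\Omega(kZ+Z^2).
\]
\end{theorem}

The idea is that an offline algorithm can keep a few items permanently in flight, as in the example above. This lets it change its cache every $Z-1$ steps at a cost of $O(1)$ rather than $Z$. Section~\ref{sec:lower} contains the proof.

\parhead{Exact ratios.} We match Theorem~\ref{thm:lower} with the first-in first-out policy $\fifo$, defined in Section~\ref{sec:fifo}.

\begin{theorem}\label{thm:fifo}
For all $k,Z\ge1$, the competitive ratio of $\fifo$ is at most $\max\{\rho,8Z(Z+1)\}$ in the forwarding model and at most $\max\{\rho,Z\}$ in the coalescing model. Consequently, the optimal deterministic competitive ratio is
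\begin{enumerate}
\item[(a)] $\Theta(kZ+Z^2)$ in the forwarding model, if $n\ge k+4$;
\item[(b)] exactly $\rho$ in the forwarding model, if $n>k\ge16Z$;
\item[(c)] exactly $\rho$ in the coalescing model, if $n>k\ge2$.
\end{enumerate}
\end{theorem}

The obstacle to an exact bound is that online and offline fetches overlap at arbitrary offsets. We handle this by running a separate potential argument for each of the $Z$ positions within a fetch. The proof is in Section~\ref{sec:fifo}. For the remaining coalescing case $k=1$, we determine the ratio to within an additive $1/2$ (Remark~\ref{rem:one}).

\parhead{Randomized algorithms.} Randomization replaces $k$ by $\log(k+1)$ in the first term, as in classical caching. It divides the second term by $k$.

\begin{theorem}\label{thm:rand}
In the forwarding model with $n\ge k+4$, the optimal competitive ratio of randomized online algorithms against an oblivious adversary is $\Theta(Z\log(k+1)+Z^2/k)$.
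\end{theorem}

Thus for $k=o(\sqrt Z)$, not even a randomized algorithm is $O(kZ)$-competitive in this model. Our algorithm alternates between randomized marking and caching a uniform sample of the recently requested items. We analyze it in Section~\ref{sec:rand}.

\subsection{Prior work}

In classical caching, the optimal deterministic ratio is $k$ and is attained by LRU and FIFO \cite{ST85}. The optimal randomized ratio is $H_k=\sum_{i=1}^k1/i$ \cite{FKL91,MS91}. Both of our models allow a fetched item to be discarded, so for $Z=1$ they reduce to caching with bypassing (see \cite{EILN15}), and $\rho=k+1$.

The works closest to ours are \cite{MW20} and \cite{GSS25}. The $O(kZ)$ bound of \cite{GSS25} does not conflict with Theorem~\ref{thm:lower}, since it is proved for the coalescing model. Together, the two results separate the models. Zhang et al.\ \cite{ZTL22} study a model with file sizes and a different accounting of cache space. They give ratios $O(Z^{3/2}k)$ for deterministic and $O(Z^{3/2}\log k)$ for randomized algorithms, with lower bounds $\Omega(Zk)$ and $\Omega(Z\log k)$. Liu et al.\ \cite{LTC26} report tight deterministic and randomized bounds for a distributed variant. We claim no novelty for the term $Z\log(k+1)$ in Theorem~\ref{thm:rand}.

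Our proofs reuse several ideas. Bursts of requests come from \cite{MW20}, as does the observation that failing to hit can help later requests. The potential in Section~\ref{sec:fifo} is of a standard kind in classical paging. The marking stage in Section~\ref{sec:rand}, and the calculation for that stage, are due to \cite{FKL91}.

\section{Preliminaries}

\subsection{The two delayed hits models}

The items are $[n]=\{1,\dots,n\}$, and the cache initially holds $[k]$. A request sequence is $\sigma=(i_t)_{t=1}^T$ with $i_t\in[n]\cup\{0\}$, where $0$ denotes an empty step. All steps after $T$ are empty. Step $t$ has two phases.

\begin{itemize}
\item \emph{Request phase.} If $i_t$ is cached, the request is a \emph{hit} and has latency $0$. Any other request for an item is a \emph{non-hit} and waits. In the forwarding model, every non-hit issues a fetch. In the coalescing model, it does so only if no fetch for $i_t$ was issued in the previous $Z-1$ steps.
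\item \emph{Retrieval phase.} The fetch issued at time $t-Z+1$, if any, returns and serves all waiting requests for its item. Such a request made at time $t'$ has latency $t-t'+1$. If the item is not cached, the algorithm either \emph{loads} it, evicting another item, or \emph{discards} it.
\end{itemize}

The forwarding model is the one in \cite[Sections 2.1 and 2.3]{MW20}. Hits issue no fetch in it, unlike in the antimonotone model that is also considered there.

\parhead{Misses and delayed hits.} A non-hit is a \emph{miss} if its latency is $Z$, and a \emph{delayed hit} otherwise. A delayed hit has latency at least $1$, and there is a non-hit for the same item in the preceding $Z-1$ steps. The \emph{window} of a fetch issued at time $s$ is $[s,s+Z-1]$. The requests for its item in this window have total latency at most
\[
W:=1+2+\dots+Z=\frac{Z(Z+1)}2 .
\]
Note that $\rho Z=kW+Z$.

\subsection{Offline and online algorithms}

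The decisions of an online algorithm at time $t$ depend only on $i_1,\dots,i_t$ and its random bits. Let $\A(\sigma)$ be the total latency of $\A$ on $\sigma$, and let $\opt(\sigma)$ be the least total latency achievable with full knowledge of $\sigma$. As in \cite{MW20}, the \emph{competitive ratio} of $\A$ is the least $\alpha$ such that $\E[\A(\sigma)]\le\alpha\,\opt(\sigma)$ for every fixed $\sigma$.

\subsection{The known lower bounds}

The first part of the next lemma is the bound of \cite{MW20}. The second combines their construction with the coupon collector argument for classical paging; compare \cite{ZTL22}. We include the proof because we need it in both models.

\begin{lemma}\label{lem:known}
Let $n>k$. In either model, every deterministic online algorithm has competitive ratio at least $\rho$, and every randomized one has ratio at least $1+(H_{k+1}-1)(Z+1)/2$.
\end{lemma}

\begin{proof}
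A \emph{burst} on $x$ consists of $Z$ requests for $x$ followed by $Z$ empty steps. Request $k+1$ once, wait $Z$ steps, and then issue bursts on at most $k$ distinct items of $[k+1]$. The first request costs every algorithm $Z$. An offline algorithm pays nothing more, because when $k+1$ returns it can leave out an item that receives no burst. A burst on an uncached item costs $W$.

Against a deterministic algorithm, issue $k$ bursts, each on an item of $[k+1]$ that it currently lacks. It pays $Z+kW=\rho Z$.

Against a randomized algorithm, draw the items independently and uniformly from $[k+1]$ until $k$ distinct ones have appeared. The expected number of bursts is $(k+1)(H_{k+1}-1)$. Given the past, each burst is on an uncached item with probability at least $1/(k+1)$. So the expected latency is at least $Z+(H_{k+1}-1)W$.
\end{proof}

\section{A quadratic lower bound on the competitive ratio}\label{sec:lower}

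Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:rand} both follow from Lemma~\ref{lem:known} and the next lemma. For $Z\le5$, Lemma~\ref{lem:known} alone suffices.

\begin{lemma}\label{lem:quad}
In the forwarding model with $Z\ge6$ and $n\ge k+4$, every deterministic online algorithm has competitive ratio at least $Z(Z-5)/8$, and every randomized one has ratio at least $Z(Z-5)/(8(k+1))$.
\end{lemma}

\parhead{Constructing the request sequence.} Let $h_q=k+q$ for $q=1,2,3,4$. We call the requests for these items at the start of each round below \emph{heartbeats}. Let
\[
C=\{1,\dots,k-1\}\cup\{h_2,h_3,h_4\},
\]
so that $|C|=k+2$ and $h_1\notin C$. Take any $e_0,e_1,\dots,e_N\in C$ with $e_r\ne e_{r-1}$ for all $r\ge1$. The sequence $\sigma$ consists of rounds $0,1,\dots,N$, each of length $Z-1$:
\[
\text{round }0:\ (h_1,h_2,h_3,h_4,0^{Z-5}),\qquad
\text{round }r\ge1:\ (h_1,h_2,h_3,h_4,e_r^{\,Z-5}).
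\]
Exponents denote repetition. A fetch issued at position $q$ of a round returns at position $q$ of the next round, just after the request at that position.

\parhead{Upper bounding the latency of $\opt$.} Consider the offline algorithm that keeps $1,\dots,k-1$ forever and uses its last slot as follows. In round $r\ge1$, put $y_r=e_r$ if $e_r\in\{h_2,h_3,h_4\}$, and $y_r=h_2$ otherwise. The algorithm loads $h_1$ into the slot at position $1$. It replaces $h_1$ by $y_r$ when $y_r$ returns, at position $2$, $3$ or $4$. It discards the other two items.

We show by induction that this is feasible and that every heartbeat is a non-hit. The heartbeats of round $0$ are misses. Suppose those of round $r-1$ are non-hits. Each of them issued a fetch, so $h_q$ returns at position $q$ of round $r$, and both loads are feasible. When round $r$ begins, the slot holds $y_{r-1}$, or $k$ if $r=1$. So the request for $h_1$ is a non-hit. The slot then holds $h_1$ until just after the heartbeat for $y_r$, and it holds $y_r$ afterwards. So the other three heartbeats are non-hits too.

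Each heartbeat after round $0$ is served in its own step and has latency $1$. The requests at positions $5,\dots,Z-1$ are hits. Therefore
\begin{equation}\label{eq:optsmall}
\opt(\sigma)\le4Z+4N .
\end{equation}

\parhead{Lower bounding the online latency.} Suppose that $\A$ lacks $e_r$ at the end of position $4$ of round $r\ge1$. Any fetch returning at positions $5,\dots,Z-1$ of this round is for $e_{r-1}$. Any fetch returning in the following step is for $h_1$. Neither item is $e_r$. Hence the request at position $q\ge5$ is a non-hit, and it is served no earlier than the second step after the round. Its latency is at least $Z+2-q$. The round thus costs $\A$ at least
\begin{equation}\label{eq:round}
\sum_{q=5}^{Z-1}(Z+2-q)=\frac{Z(Z-5)}2 .
\end{equation}

\parhead{Completing the proof.} The set $C\setminus\{e_{r-1}\}$ has $k+1$ items, so $\A$ lacks one of them at the end of position $4$ of round $r$. If $\A$ is deterministic, choose $e_r$ to be such an item. By \eqref{eq:optsmall} and \eqref{eq:round}, the competitive ratio is at least
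\[
\frac{N\,Z(Z-5)/2}{4Z+4N},
\]
which tends to $Z(Z-5)/8$ as $N\to\infty$.

If $\A$ is randomized, draw each $e_r$ uniformly from $C\setminus\{e_{r-1}\}$, independently of the random bits of $\A$. Then \eqref{eq:round} applies in each round with probability at least $1/(k+1)$, while \eqref{eq:optsmall} always holds. Averaging over $\sigma$ and letting $N\to\infty$ proves Lemma~\ref{lem:quad}. Since the latencies grow with $N$, both bounds would survive an additive constant in the definition of the ratio. \qed

\section{The competitive ratio of FIFO}\label{sec:fifo}

We now prove Theorem~\ref{thm:fifo}. Section~\ref{sec:setup} defines the algorithm and reduces the analysis to the intervals that follow non-hits of $\opt$. Sections~\ref{sec:simple} and~\ref{sec:other} bound the amortized cost of such an interval.

\subsection{The algorithm and its potential}\label{sec:setup}

\parhead{The algorithm.} Call a fetch \emph{primary} if no primary fetch for the same item was issued in the previous $Z-1$ steps. In the coalescing model, all fetches are primary. When a primary fetch returns, $\fifo$ loads its item and evicts the item that was loaded longest ago. The initial items are ordered arbitrarily. Other fetches do not change the cache.

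Let $f$ be a primary fetch of $\fifo$ for item $u$, with window $[s,r]$. Then $u$ is absent from the cache from the request at time $s$ until the load at time $r$. We also use $f$ to refer to this load. A request for $u$ at time $t\in[s,r]$ has \emph{level} $r-t+1$, which is an upper bound on its latency. Let $\cost(f)\le W$ be the sum of the levels of these requests. Each non-hit of $\fifo$ is counted in exactly one $\cost(f)$, so $\fifo(\sigma)\le\sum_f\cost(f)$.

\parhead{The potential.} Fix $\sigma$ and an optimal schedule $\opt$. Write $A$ and $O$ for the current caches of $\fifo$ and $\opt$, and $O_t$ for the latter at the end of step $t$. In this section, \emph{load} always refers to $\fifo$, and a change of $O$ is called a \emph{swap}. If both occur in one step, we process the swap first.

Give the items of $A$ the ages $0,1,\dots,k-1$, from newest to oldest. Give all other items age $k$. For a set $X$, let $\Phi(X)=\sum_{x\in X}\age(x)$. A load of $u$ raises the age of every item of $A$ by one and lowers that of $u$ from $k$ to $0$. So, with $A$ taken just before the load,
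\begin{equation}\label{eq:load}
\Delta\Phi(X)=|A\cap X|-k\cdot\mathbf 1[u\in X].
\end{equation}
Our potential is $\Phi(O)$. It starts at its minimum possible value, $k(k-1)/2$. By \eqref{eq:load}, a load of an item of $O$ lowers it by at least $1$.

\parhead{Clusters.} For each non-hit of $\opt$, at time $t$ say, form the interval $[t,t+2Z-2]$. Repeatedly merge intervals that share a step, and call the resulting disjoint intervals \emph{clusters}. Every fetch of $\opt$ is issued and returns in the same cluster. The definition also gives the following.

\begin{fact}\label{fact:cluster}
If $\opt$ has a non-hit at a time $t\in[r-2Z+2,r]$, then $[t,r]$ is contained in a cluster.
\end{fact}

For a cluster $I$, let $\Delta_I$ be the change in $\Phi(O)$ over $I$. Define the amortized cost
\[
\Gamma(I)=\sum_{\text{loads }f\text{ in }I}\cost(f)+W\Delta_I .
\]

\begin{lemma}\label{lem:reduce}
$\fifo(\sigma)\le\sum_I\Gamma(I)$.
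\end{lemma}

\begin{proof}
There are no swaps outside clusters. Consider a load $f$ of item $u$, with window $[s,r]$, where $r$ is in no cluster. By Fact~\ref{fact:cluster}, $\opt$ has no non-hit in $[s-Z+1,r]$. So it hits $u$ at time $s$ and makes no swap in $[s,r]$. Hence $u\in O_r$, and $\cost(f)+W\Delta\Phi(O)\le0$ for this load. The lemma follows because the total change in $\Phi(O)$ is nonnegative.
\end{proof}

\subsection{Simple clusters}\label{sec:simple}

Call a cluster \emph{simple} if no delayed hit of $\opt$ in it issues a fetch. In the coalescing model, every cluster is simple.

\begin{lemma}\label{lem:simple}
If $\opt$ has $m$ misses and $d$ delayed hits in a simple cluster $I$, then $\Gamma(I)\le(kW+Z)m+Zd$.
\end{lemma}

\begin{proof}
Fix a level $\ell\in[Z]$. Call a load of $u$ at time $r\in I$ \emph{bad} if $u\in O_{r-\ell}$. This says that $\opt$ would hit the level-$\ell$ request of this fetch, if there were one. Let $b_\ell$ be the number of bad loads in $I$. We will show that
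\begin{equation}\label{eq:level}
b_\ell+\Delta_I\le km .
\end{equation}
This implies the lemma. Indeed, the requests counted in $\Gamma(I)$ that $\opt$ hits contribute at most $\sum_\ell\ell\,b_\ell$. The others lie in $I$ by Fact~\ref{fact:cluster}, so they contribute at most $Z(m+d)$. Thus
\[
\Gamma(I)\le Z(m+d)+\sum_{\ell=1}^Z\ell\,(b_\ell+\Delta_I)\le Z(m+d)+kWm .
\]

To prove \eqref{eq:level}, define the \emph{charge} of a load or swap in $I$ to be the change it causes in $\Phi(O)$, plus $1$ if it is a bad load. The charges sum to $b_\ell+\Delta_I$. A swap that brings in $x$ and evicts $y$ has charge $\age(x)-\age(y)$. Since $I$ is simple, $\opt$ issues exactly $m$ fetches in $I$, all at misses. Each ends in a swap or a discard, and its item is outside $O$ from the miss until the return.

\emph{Step 1: assigning loads to fetches of $\opt$.} Consider a load of $u$ with window $[s,r]$, where $r\in I$. By Fact~\ref{fact:cluster}, every fetch of $\opt$ that returns in $[s,r]$ was issued in $I$. There are three types of load.
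\begin{enumerate}
\item[(i)] $u\in O_r$. The charge is at most $0$, and at most $-1$ if the load is not bad.

\item[(ii)] $u\notin O_t$ for all $t\in[s-1,r]$. The load is not bad, so its charge is at most $k$. The request at time $s$ is a non-hit of $\opt$. The fetch of $\opt$ that serves it returns in $[s,r]$ and is discarded. Assign the load to this fetch, whose window contains $s$. Primary fetches for $u$ start at least $Z$ steps apart, so each discarded fetch receives at most one load.

\item[(iii)] $u\notin O_r$, and a swap in $[s,r]$ evicts $u$. Assign the load to the last such swap. Windows of primary fetches for $u$ are disjoint, so each swap receives at most one load. At the swap, $\age(u)=k$. By \eqref{eq:load}, the charge of the load is at most $k$, unless it is bad and $A=O$ just before it. In that case the charge is $k+1$, and we call the load \emph{exceptional}.
\end{enumerate}
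A swap that brings in $x$, together with its assigned load if any, therefore has charge at most $\age(x)$, plus $1$ if that load is exceptional. Call the swap \emph{cheap} if $x\in A$ when it occurs, so that $\age(x)\le k-1$. Let $n_1$ count the exceptional loads, $n_2$ the cheap swaps, and $n_3$ the loads of type (i) that are not bad. Summing the charges gives
\[
b_\ell+\Delta_I\le km+n_1-n_2-n_3 .
\]
It remains to show that $n_1\le n_2+n_3$.

\emph{Step 2: each exceptional load comes with a saving.} Consider an exceptional load at time $r$. Its item is in $O_{r-\ell}\setminus O_r$. So the last swap up to time $r$ occurs at some time
\begin{equation}\label{eq:w}
w\in[r-\ell+1,r],
\end{equation}
and $w\in I$. Let this swap bring in $x$. Just before the exceptional load, $x\in O=A$.

If the swap is not cheap, then $\fifo$ loads $x$ at some time $r'\in[w,r-1]$, and that load has type (i). By \eqref{eq:w},
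\[
w-Z\le r'-\ell\le w-2 .
\]
The fetch that brought $x$ into $O$ was issued at a miss at time $w-Z+1$, so $x\notin O_t$ for $w-Z\le t\le w-1$. Hence the load at time $r'$ is not bad. We conclude that either the swap at time $w$ is counted in $n_2$, or a load counted in $n_3$ occurs after it and before any further swap.

\emph{Step 3: the savings are distinct.} It suffices to show that two exceptional loads, at times $r_1<r_2$, cannot have the same last swap. Suppose they do. Then $O_{r_1}=O_{r_2}$, and $r_2-r_1<Z$ by \eqref{eq:w}. The load at time $r_1$ evicts some item $z\in A=O_{r_1}$. The next primary fetch for $z$ is issued after time $r_1$, so it returns no earlier than $r_1+Z>r_2$. Thus $z\in O\setminus A$ just before the load at time $r_2$, and that load is not exceptional. This contradiction proves $n_1\le n_2+n_3$, and hence \eqref{eq:level}.
\end{proof}

\subsection{Clusters with delayed hits}\label{sec:other}

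For the remaining clusters a coarser estimate is enough. Let $K=\max\{k,4\}$.

\begin{lemma}\label{lem:other}
If $\opt$ has $m$ misses and $d\ge1$ delayed hits in a cluster $I$, then $\Gamma(I)\le KWm+16Wd$.
\end{lemma}

\begin{proof}
The cluster has at most $(2Z-1)(m+d)$ steps. Every request counted in $\Gamma(I)$ lies in $I$ or in the $Z-1$ steps before it, and has level at most $Z$. So
\begin{equation}\label{eq:crude}
\sum_{\text{loads }f\text{ in }I}\cost(f)\le4W(m+d)+2W .
\end{equation}

Let $U$ consist of the cache of $\opt$ at the start of $I$, together with all items on which $\opt$ has a non-hit in $I$. By Fact~\ref{fact:cluster}, the first non-hit on an item in $I$ is a miss. So $|U|=k+j$ for some $j\le m$. Throughout $I$ we have $O\subseteq U$.

Every load in $I$ is of an item of $U$. To see this, let the load have item $u$ and window $[s,r]$. By Fact~\ref{fact:cluster}, all non-hits and swaps of $\opt$ in $[s,r]$ lie in $I$. If $\opt$ has a non-hit at time $s$, then $u\in U$ by definition. Otherwise $u\in O_{s-1}$, and $O_{s-1}$ equals the cache of $\opt$ at the start of $I$ or at some time within $I$.

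By \eqref{eq:load}, $\Phi(U)$ therefore does not increase during $I$. At the start of $I$, $\Phi(U)\le\Phi(O)+kj$. At the end, $\Phi(U)\ge\Phi(O)+\sum_{i=0}^{j-1}\min\{i,k\}$, because ages below $k$ are distinct. Hence
\[
\Delta_I\le\sum_{i=0}^{j-1}\max\{k-i,0\}
\le\sum_{i=0}^{m-1}\big(K-4+\max\{4-i,0\}\big)\le(K-4)m+10 .
\]
With \eqref{eq:crude}, this gives $\Gamma(I)\le KWm+4Wd+12W\le KWm+16Wd$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fifo}}

Let $\opt$ have $M$ misses and $D$ delayed hits in total, so that $\opt(\sigma)\ge ZM+D$. In the coalescing model, Lemmas~\ref{lem:reduce} and~\ref{lem:simple} give
\begin{equation}\label{eq:coal}
\fifo(\sigma)\le\rho ZM+ZD\le\max\{\rho,Z\}\,\opt(\sigma).
\end{equation}
In the forwarding model, a cluster that is not simple contains a delayed hit. So Lemmas~\ref{lem:reduce}, \ref{lem:simple} and~\ref{lem:other} give
\[
\fifo(\sigma)\le\max\{\rho Z,4W\}\,M+16WD\le\max\{\rho,8Z(Z+1)\}\,\opt(\sigma).
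\]
Part (a) now follows from Theorem~\ref{thm:lower}. Parts (b) and (c) follow from Lemma~\ref{lem:known}, since $\rho>8Z(Z+1)$ when $k\ge16Z$, and $\rho>Z$ when $k\ge2$. \qed

\begin{remark}\label{rem:one}
For $n>k=1$, the optimal deterministic ratio in the coalescing model lies between $\rho=(Z+3)/2$ and $(Z+4)/2$. Indeed, a fetch of $\opt$ that serves $j$ delayed hits accounts for latency at least $Z+j(j+1)/2$, and contributes $W+Z+jZ$ to the middle term of \eqref{eq:coal}. Since $(j-1)(j-2)\ge0$, the second quantity is at most $(Z+4)/2$ times the first.
\end{remark}

\section{Randomized algorithms}\label{sec:rand}

The lower bound in Theorem~\ref{thm:rand} was proved in Section~\ref{sec:lower}. It remains to prove the following.

\begin{lemma}\label{lem:randupper}
For all $k,Z\ge1$, the forwarding model has a randomized online algorithm with competitive ratio at most $(Z+1)(H_k+2)+2Z^2/(k+1)$.
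\end{lemma}

\subsection{The algorithm}

\parhead{Following a target.} After seeing $i_t$, the algorithm chooses a \emph{target} $V_t$ of $k$ items, with $V_0=[k]$. If an uncached item of $V_t$ returns at time $t$, the algorithm loads it and evicts an item outside $V_t$. Otherwise the cache is unchanged. An \emph{insertion} is a pair $(x,t)$ with $x\in V_t\setminus V_{t-1}$. A nonempty request $i_t$ is \emph{off target} if $i_t\notin V_t$.

\begin{lemma}\label{lem:target}
The total latency is at most $W$ times the number of insertions, plus $Z$ times the number of off-target requests.
\end{lemma}

\begin{proof}
An off-target request has latency at most $Z$. For the other requests, consider a maximal interval of times $t$ with $x\in V_t$. The item $x$ is not evicted in this interval. If the interval starts at time $0$, all its requests for $x$ are hits. Otherwise it starts with an insertion. Let $s$ be the time of its first non-hit for $x$, if there is one. Then $x$ returns at time $s+Z-1$ and is cached for whatever remains of the interval. So all non-hits for $x$ in the interval lie in one window, and they cost at most $W$ in total.
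\end{proof}

\parhead{Choosing the target.} Set $B_0=[k]$, and keep the target equal to $B_0$ until an item outside it is requested. That request begins phase $1$. Phase $j$ draws a fresh uniformly random ranking of $[n]$ and has two stages.
\begin{itemize}
\item The \emph{sampling stage} lasts $Z^2$ steps. Let $R_t$ consist of $B_{j-1}$ and the items requested in the stage up to and including time $t$. The target $V_t$ consists of the $k$ highest-ranked items of $R_t$.
\item The \emph{marking stage} lasts as long as at most $k$ distinct items have been requested in it. Let $L_t$ be the set of these items up to and including time $t$. The target $V_t$ consists of $L_t$ and the $k-|L_t|$ highest-ranked items of $B_{j-1}\setminus L_t$.
\end{itemize}
The request that would bring a $(k+1)$-st item into the marking stage begins phase $j+1$ instead. At that point, let $B_j$ be the set of $k$ items requested in the marking stage. It equals the last target of phase $j$. The final phase may be incomplete.

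Let $c_j\ge1$ be the number of distinct items outside $B_{j-1}$ that are requested in phase $j$. The stages, the sets $B_j,R_t,L_t$ and the numbers $c_j$ depend only on $\sigma$.

\subsection{Proof of Lemma~\ref{lem:randupper}}

\parhead{Upper bounding the online latency.} Fix a phase $j$. In the sampling stage, an item can be inserted only when it first joins $R_t$. This gives at most $c_j$ insertions. We may count as if the target were reset to $B_{j-1}$ between the stages, since this cannot decrease the number of insertions. The reset needs at most $c_j$ of them.

In the marking stage, an item can be inserted only at its first request in the stage. Suppose that the stage requests $c\le c_j$ items outside $B_{j-1}$, and hence at most $k-c$ items of $B_{j-1}$. When $i$ items of $B_{j-1}$ have been requested in the stage, the target omits at most $c$ of the other $k-i$, namely the lowest-ranked ones. So the next of these to be requested needs an insertion with probability at most $c/(k-i)$. The expected number of insertions in the stage is at most
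\[
c+\sum_{i=0}^{k-c-1}\frac c{k-i}\le cH_k .
\]

Off-target requests occur only in the sampling stage. Each of its at most $Z^2$ requests is off target with probability $1-k/|R_t|\le c_j/(k+1)$. By Lemma~\ref{lem:target},
\begin{equation}\label{eq:randalg}
\E[\A(\sigma)]\le\Big(W(H_k+2)+\frac{Z^3}{k+1}\Big)\sum_jc_j .
\end{equation}

\parhead{Lower bounding the latency of $\opt$.} We first observe that if $\opt$ has a non-hit for $x$ at time $t$, then its requests for $x$ in $[t-(Z-1)^2,t]$ have total latency at least $Z$. Indeed, from a delayed hit we can move back by at most $Z-1$ steps to an earlier non-hit for $x$. Within $Z-1$ such moves we either reach a miss or collect $Z$ distinct non-hits.

Now let $j\ge2$, and let $a$ be the first step of the marking stage of phase $j-1$. From time $a$ to the end of phase $j$, exactly $k+c_j$ distinct items are requested. At least $c_j$ of them are outside the cache of $\opt$ at the end of step $a-1$. The first request for such an item from time $a$ on is either a non-hit, or follows a load of that item at time $a$ or later. In both cases, $\opt$ has a non-hit for the item between time $a-Z+1$ and the end of phase $j$.

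By the observation, each of these items accounts for latency at least $Z$ on requests made between time $a-Z(Z-1)$ and the end of phase $j$. Phase $j-1$ begins at time $a-Z^2$. So the requests of phases $j-1$ and $j$ together cost $\opt$ at least $Zc_j$.

For $j=1$, each of the $c_1$ items outside $[k]$ causes a miss in phase $1$. Each phase is counted at most twice, and so
\begin{equation}\label{eq:randopt}
Z\sum_jc_j\le2\,\opt(\sigma).
\end{equation}

\parhead{Completing the proof.} Combining \eqref{eq:randalg} and \eqref{eq:randopt} gives
\[
\E[\A(\sigma)]\le\Big((Z+1)(H_k+2)+\frac{2Z^2}{k+1}\Big)\opt(\sigma).
\]
This proves Lemma~\ref{lem:randupper}, and with it Theorem~\ref{thm:rand}. \qed

\end{document}
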